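\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The largest digit needed in beta representations\\ with minimal mean digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask for the smallest bound on the digits of beta representations that leaves the minimal mean digit of every positive number unchanged. For every base $\beta>1$ the answer is $m(\beta)-1$, where $m(\beta)$ is the least positive integer $m$ that is a sum of at most $m$ powers of $\beta$ with non-zero exponents. We characterise the bases with finite $m(\beta)$ by the location of their Galois conjugates; no bound suffices for transcendental numbers, Salem numbers and some Pisot numbers. Any smaller bound fails on a set of positive Hausdorff dimension. It fails for Lebesgue almost every number if $\beta$ is algebraic with no conjugate on the unit circle, and also for all $\beta$ outside a set of Hausdorff dimension zero.
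\end{abstract}

\section{Introduction}
Fix a real base $\beta>1$. A beta representation of $u>0$ is a sequence $d=(d_j)_{j\in\mathbb{Z}}$ of non-negative integers, zero for all sufficiently negative $j$, whose value $\pi(d)$ is $u$. The value and the mean digit are
\begin{equation}
\pi(d)=\sum_j\frac{d_j}{\beta^j},\qquad
\langle d\rangle=\limsup_{k\to\infty}\frac1k\sum_{j\leq k}d_j .
\end{equation}
The best known example is the greedy representation, or beta expansion, of R\'enyi~\cite{Renyi57}. It is characterised by $\sum_{j>k}d_j\beta^{-j}<\beta^{-k}$ for all $k$, and its digits are at most $\lceil\beta\rceil-1$.

Dettmann~\cite{Dettmann25} introduced the problem of minimising the mean digit when the digits are unrestricted. The purpose of this paper is to find which digits the minimisation really needs. For an integer $D\geq\lceil\beta\rceil-1$ put
\begin{align}
\bar d(\beta,u)&=\inf\{\langle d\rangle:\pi(d)=u\},\nonumber\\
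\bar d^{(D)}(\beta,u)&=\inf\{\langle d\rangle:\pi(d)=u,\ d_j\leq D\text{ for all }j\},\\
\bar d^{(bdd)}(\beta,u)&=\inf_D\bar d^{(D)}(\beta,u),\nonumber
\end{align}
and let $\bar d^{(\beta E)}(\beta,u)$ be the mean digit of the beta expansion. Apart from $\bar d^{(D)}$, these are the quantities of Ref.~\cite{Dettmann25} with starting index $J=-\infty$. Smaller $D$ can be ignored, as almost every $u$ then has no representation at all. Our question is: what is the least $D$ for which $\bar d^{(D)}(\beta,u)=\bar d(\beta,u)$ for all $u$, and when is there such a $D$?

A large digit can be avoided if a finite identity replaces it at no extra cost. The difficulty is in the converse, since there may also be infinite replacements, or approximate ones whose errors are absorbed by later digits. For example, if $\beta<2$ and $1=0.t_1t_2\ldots$ with digits $0,1$ and the ones of density zero, then $2=1.t_1t_2\ldots$ removes a digit $2$ without changing the mean. We show that such devices never suffice for all $u$.

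The closest earlier result is Theorem~1 of Ref.~\cite{Dettmann25}, which concerns optimality of the beta expansion. Theorem~2 there uses the digit $4$ to improve on the beta expansion for $\beta$ slightly above $2$. Finite representations of minimal weight in Pisot bases, with signed digits, were studied in Ref.~\cite{FS08}. Our arithmetic condition is related to finiteness of the beta expansions of integers~\cite{FS92,Akiyama06} and to Handelman's work on polynomials with a single positive coefficient, the leading one~\cite{Handelman92}. With signed digits, different conditions on the conjugates govern reduction to a finite alphabet~\cite{ATZ15,FPS11}. The question above does not appear to have been considered.

Section~\ref{s:switch} interprets the question for switched systems and is not needed later. Section~\ref{s:results} states three theorems. Theorem~\ref{t:1} finds the least $D$ for every $\beta$. Theorem~\ref{t:2} determines when it is finite. Theorem~\ref{t:3} shows, for the classes of bases listed there, that a smaller $D$ fails on a set of full measure or full dimension. The remaining sections contain the proofs.

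\section{Dwell times of switched systems: Motivation}\label{s:switch}
Consider the affine system in which a controller applies, at each step, either $u\mapsto u-1$ or $u\mapsto\beta u$. In Ref.~\cite{Dettmann25} it is obtained as a formal limit of a planar system that switches between a small rotation and a diagonal matrix. Only the second mode contracts the planar state, so the controller should keep $u$ bounded while using the first mode as rarely as possible.

Bounded orbits starting from $u\in(0,1)$ correspond to representations of $u$ with bounded digits, each digit being the length of a run of subtractions. The constraint $d_j\leq D$ is therefore a maximum dwell time in the first mode, and we are asking which dwell time constraints can be imposed without loss of performance from any initial state. The results below concern the affine system only.

\section{Results}\label{s:results}
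A \emph{word} $w$ is a finitely supported sequence of non-negative integer digits, and $|w|=\sum_jw_j$ is its digit sum. A word of length $n$ is supported in $[1,n]$; such words can be concatenated. Let $m(\beta)$ be the least positive integer $m$ for which there is an identity
\begin{equation}\label{e:rule}
m=\sum_{j\neq0}\frac{c_j}{\beta^j},\qquad c_j\in\mathbb{Z}_{\geq0},\qquad\sum_{j\neq 0}c_j\leq m,
\end{equation}
and let $m(\beta)=\infty$ if there is none. Some $c_j$ with $j<0$ must be positive, so $m(\beta)\geq\lceil\beta\rceil$. Cancelling the digit $w_j$ from both sides shows that
\begin{equation}\label{e:rigid}
m<m(\beta),\quad \pi(w)=m\beta^{-j},\quad |w|\leq m\qquad\Longrightarrow\qquad w_j=m .
\end{equation}

As in Ref.~\cite{Dettmann25}, $\rho$ is the real root of $x^3-x-1$, and $MB$ is the set of bases for which the greedy expansion $1=0.t_1t_2\ldots$, with $t_1=\lfloor\beta\rfloor$, has non-increasing digits.

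\begin{theorem}\label{t:1}
Let $\beta>1$ and $D\geq\lceil\beta\rceil-1$.\\
(a) If $D\geq m(\beta)-1$, then $\bar d^{(D)}(\beta,u)=\bar d(\beta,u)$ for all $u>0$.\\
(b) If $D<m(\beta)-1$, then $\bar d^{(D+1)}(\beta,u)<\bar d^{(D)}(\beta,u)$ on a set of $u$ of positive Hausdorff dimension.\\
(c) If $\beta\notin\{\rho\}\cup MB$, then $\bar d(\beta,u)<\bar d^{(\beta E)}(\beta,u)$ on a set of $u$ of positive Hausdorff dimension.
\end{theorem}

Thus each new digit up to $m(\beta)-1$ helps, and no larger digit does. For instance, the digits $0,1$ suffice exactly when $2=\beta^a$ or $2=\beta^a+\beta^{-b}$ with positive integers $a,b$. Part (c) comes from the same argument as (b). Theorem~1(b) of Ref.~\cite{Dettmann25} gives one such $u$ under any of three additional conditions on $\beta$, which can now be dropped.

For algebraic $\beta$, let $\beta_*$ be its least conjugate in $(0,1)$, or $\beta_*=1$ if there is none.

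\begin{theorem}\label{t:2}
For $\beta>1$ the following are equivalent.\\
(i) $m(\beta)<\infty$.\\
(ii) For some $D$, every positive integer is the value of a word with digits at most $D$.\\
(iii) For some $D$, infinitely many positive integers are values of such words.\\
(iv) $\beta$ is algebraic, has no real conjugate greater than $\beta$, and has no conjugate in the annulus $\beta_*<|z|<\beta$.\\
Moreover, if $\beta$ is a Pisot number for which these fail, then $u=\sum_{k\geq1}k\beta^{-k^3}$ satisfies $\bar d(\beta,u)=0<\bar d^{(bdd)}(\beta,u)$.
\end{theorem}

Condition (iv) holds for rational bases and for Pisot numbers with no other positive conjugate. It fails whenever a conjugate lies on the unit circle, since then $1/\beta$ is a conjugate too; this includes all Salem numbers. It also fails for Pisot numbers with two conjugates in $(0,1)$.

Table~\ref{t:values} gives examples. The finite entries are found by a short search, since a given value has only finitely many words of bounded digit sum. For $\beta=p/q$ in lowest terms, $m(\beta)=p$. Indeed $p=q\beta$, and by Gauss's lemma the lowest non-zero coefficient of $m-\sum c_jx^{-j}$ is a multiple of $p$. At $\gamma_6$, one of the bases in Theorem~2 of Ref.~\cite{Dettmann25}, the digit $4$ used there turns out to be the largest one ever needed.

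\begin{table}
\centerline{
\begin{tabular}{|c|c|c|c|l|}\hline
$\beta$&Value&Minimal polynomial&$m(\beta)$&Identity or obstruction\\\hline
$\rho$&1.3247&$x^3-x-1$&2&$2=100.00001$\\
$\sqrt2$&1.4142&$x^2-2$&2&$2=100$\\
$\psi_3$&1.4656&$x^3-x^2-1$&3&$3=20.0000001$\\
$3/2$&1.5&$2x-3$&3&$3=20$\\
$\phi$&1.6180&$x^2-x-1$&2&$2=10.01$\\
$\gamma_6$&2.2056&$x^3-2x^2-1$&5&$5=100.0011$\\
$\gamma_5$&2.2888&$x^4-3x^3+x^2+x+1$&$\infty$&conjugate in $(1,\beta)$\\
$e$&2.7183&&$\infty$&transcendental\\
$\tau$&5.0489&$x^3-6x^2+5x-1$&$\infty$&two conjugates in $(0,1)$\\\hline
\end{tabular}}
\caption{The largest digit needed is $m(\beta)-1$. The number $\tau$ is Pisot.\label{t:values}}
\end{table}

Finally we turn to typical $u$. Let $\ln F_D(a)$ be the largest entropy of a distribution on $\{0,\ldots,D\}$ with mean at most $a$. On $[0,D/2]$ the function $F_D$ increases continuously and strictly from $1$ to $D+1$. For $a>0$ the maximiser is unique and is a truncated geometric distribution with full support, so $F_{D+1}(a)>F_D(a)$.

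\begin{theorem}\label{t:3}
Let $\lceil\beta\rceil-1\leq D<m(\beta)-1$.\\
(a) If $\beta$ is algebraic with no conjugate on the unit circle, then $\bar d(\beta,u)<\bar d^{(D)}(\beta,u)$ for Lebesgue almost every $u>0$.\\
(b) If $\beta$ is transcendental, then $\bar d^{(D+1)}(\beta,u)<\bar d^{(D)}(\beta,u)$ on a set of $u$ of Hausdorff dimension one.\\
(c) For all $\beta$ outside a set of Hausdorff dimension zero, $\bar d^{(D)}(\beta,u)=F_D^{-1}(\beta)$ for almost every $u>0$. This value decreases strictly with $D$.
\end{theorem}

Part (a) is the main one; (b) and (c) follow quickly from known theorems on self-similar measures. By Theorem~\ref{t:2}, part (a) covers every base with $m(\beta)<\infty$. So whenever the optimal alphabet is finite, it cannot be shortened even if a null set of $u$ is ignored. Part (a) also covers all Pisot numbers, so that in base $\tau$ no finite alphabet is optimal for a typical number.

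We have not proved an almost everywhere statement for algebraic bases with a conjugate on the unit circle, or for the exceptional transcendental bases in (c). It would be good to settle these cases. Ref.~\cite{Dettmann25} asks whether the suprema over $u$ of $\bar d$ and $\bar d^{(bdd)}$ can differ. They agree when $m(\beta)<\infty$ by Theorem~\ref{t:1}(a), whereas Theorem~\ref{t:2} shows that the functions themselves can differ. Our strict inequalities are for individual $u$, and we make no claim that they pass to the suprema.

\section{Proof of Theorem 1}
{\bf Part (a).} Let $m=m(\beta)<\infty$ and fix an identity (\ref{e:rule}). If a word has $w_j\geq m$, we may \emph{topple} it at $j$, as in a sandpile~\cite{Dhar90}: subtract $m$ from $w_j$ and add $c_i$ to $w_{j+i}$ for each $i\neq0$. This preserves the value, does not increase the digit sum, and strictly increases the word in lexicographic order.

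There are only finitely many words of value $x>0$ and digit sum at most $K$. Indeed the first non-zero position $j$ satisfies $x/K\leq\beta^{-j}\leq x$, and we can remove $\beta^{-j}$ and use induction on $K$. Hence toppling stops, at a word with all digits less than $m$.

To control the movement of digits to the left, put $\omega_k(j)=\min(1,\beta^{k-j})$. By (\ref{e:rule}),
\[
\sum_{i\neq0}c_i\,\omega_k(j+i)\leq\min(m,m\beta^{k-j})=m\,\omega_k(j),
\]
so toppling does not increase $\sum_jw_j\omega_k(j)$.

Let $d$ be a representation of $u$ with finite mean digit. Truncate it after position $n$ and topple until all digits are less than $m$. The resulting words vanish for $j<-\ln u/\ln\beta$. Along a subsequence of $n$ they converge digit by digit to some $s$, and $\pi(s)=u$ by dominated convergence. Also
\[
\sum_{j\leq k}s_j\leq\sum_jd_j\omega_k(j)=(1-\beta^{-1})\sum_{i\geq0}\beta^{-i}\sum_{j\leq k+i}d_j .
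\]
Dividing by $k$ gives $\langle s\rangle\leq\langle d\rangle$. \qed

\medskip
The other parts need two lemmas. The first says that a very small sum of boundedly many signed powers begins with an exact cancellation. It holds for every real base.

\begin{lemma}\label{l:split}
For each $K$ there is an integer $G$ with the following property. Suppose that $1\leq t\leq K$, $j_1\leq\cdots\leq j_t$ are integers, $\epsilon_i=\pm1$, and $|\sum_{i\leq t}\epsilon_i\beta^{-j_i}|<\beta^{-j_1-G}$. Then $\sum_{i\leq s}\epsilon_i\beta^{-j_i}=0$ for some $1\leq s\leq t$ with $j_s\leq j_1+G$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $j_1=0$ and $G\to\infty$. Along a subsequence, $t$ and the signs are fixed, $j_1,\ldots,j_s$ are constant for some $s$, and the other $j_i$ tend to infinity. The whole sum tends to zero, so the first $s$ terms sum to zero. This is a contradiction once $G\geq j_s$.
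\end{proof}

Call a representation or word $d$ \emph{$m$-free} if there is no word $w\leq d$ (digit by digit) such that $|w|\leq m$ and $\pi(w)$ is $m$ times a power of $\beta$.

\begin{lemma}\label{l:test}
Let $m,D\geq1$. For all large $L$ there is a set of positive Hausdorff dimension on which $u$ has a representation with digits in $\{0,m\}$ and mean digit $m/(3L)$, while every $m$-free representation of $u$ with digits at most $D$ has mean digit at least $(m+\frac12)/(3L)$.
\end{lemma}

\begin{proof}
Let block $k\geq0$ consist of the positions $3Lk<j\leq3L(k+1)$. Choose integers $n_k\in(L,2L]$ independently and uniformly, and put
\[
u=\sum_{k\geq0}m\beta^{-3Lk-n_k},\qquad u_k=\sum_{0\leq i<k}m\beta^{-3Li-n_i}.
\]
For large $L$,
\begin{equation}\label{e:tail}
0\leq u-u_k\leq\tfrac12\beta^{-3Lk}\qquad(k\geq0).
\end{equation}
Two choices that first differ at $n_k$ give values of $u$ differing by at least $m(\beta-1)\beta^{-3Lk-2L}-\frac12\beta^{-3L(k+1)}$, which exceeds $\beta^{-3L(k+1)}$ for large $L$. So an interval shorter than $\beta^{-3Lk}$ has probability at most $L^{-k}$, and every set of probability one has positive dimension. It remains to prove that the lower bound holds almost surely.

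Let $d$ be an $m$-free representation of $u$ with digits at most $D$. Since $u<1$, it vanishes for $j\leq0$. Let $w^k$ be its $k$th block, regarded as a word of length $3L$, and let
\[
z_k=\beta^{3Lk}\Big(u_k-\sum_{j\leq3Lk}d_j\beta^{-j}\Big).
\]
Then $|z_k|\leq R=1+D/(\beta-1)$ by (\ref{e:tail}), and
\[
z_k+m\beta^{-n_k}-\pi(w^k)=\beta^{-3L}z_{k+1}.
\]
For real $z$, let $\Lambda(z)$ be the set of integers $n\in(L,2L]$ for which some $m$-free word $w$ with $|w|\leq m$ satisfies $|z+m\beta^{-n}-\pi(w)|\leq R\beta^{-3L}$. Thus
\begin{equation}\label{e:lucky}
|w^k|\leq m\quad\Longrightarrow\quad n_k\in\Lambda(z_k).
\end{equation}

\emph{The sets $\Lambda(z)$ are small.} Take $G$ from Lemma~\ref{l:split} with $K=4m$. Fix $n'\in\Lambda(z)$, with word $w'$. For any $n\in\Lambda(z)$, with word $w$, the expression
\[
m\beta^{-n}+\pi(w')-m\beta^{-n'}-\pi(w)
\]
is a sum of at most $4m$ terms $\pm\beta^{-j}$. Its modulus is at most $2R\beta^{-3L}<\beta^{-2L-G}$. Applying Lemma~\ref{l:split} repeatedly, we place all terms with $j\leq2L$ in disjoint groups, each with sum zero and with positions differing by at most $G$.

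Consider the union of the groups containing the $m$ terms of $m\beta^{-n}$. If $n$ is further than $G$ from $n'$ and from the support of $w'$, all other terms in this union come from $-\pi(w)$. Then a word below $w$ has value $m\beta^{-n}$, although $w$ is $m$-free. Hence
\begin{equation}\label{e:few}
\#\Lambda(z)\leq G'=(m+1)(2G+1)
\end{equation}
for all $z$, and $G'$ does not depend on $L$.

\emph{Cheap representations have short codes.} Call a position $j$ in block $k$ \emph{active} if
\[
\beta^j\Big(u_{k+1}-\sum_{i<j}d_i\beta^{-i}\Big)\geq\frac12 .
\]
By (\ref{e:tail}) the left side lies between $x_j-\frac12$ and $x_j$, where $x_j=\sum_{i\geq j}d_i\beta^{j-i}$. So each non-zero digit is at an active position. Conversely, choose an integer $\Gamma$ with $D\beta^{1-\Gamma}/(\beta-1)<\frac12$. If $j$ is active, there is a non-zero digit in $[j,j+\Gamma)$.

Suppose that the first $N$ blocks of $d$ have digit sum less than $(m+\frac12)N$. They then contain at most $\Gamma(m+2)N$ active positions. List the digits at these positions in order, and pad the list with zeros to length $\Gamma(m+2)N$. There are at most $C^N$ such codes, with $C$ independent of $L$. Moreover at least $\delta N$ of the blocks have $|w^k|\leq m$, where $\delta=1/(2m+2)$.

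Now fix a code. For any choice of the $n_k$ it defines digits from left to right: at an active position read the next symbol (zero if none remains), and elsewhere write zero. When the code comes from $d$, this recovers the first $N$ blocks of $d$. For a fixed code, $z_k$ depends only on $n_0,\ldots,n_{k-1}$. By (\ref{e:few}), the event $n_k\in\Lambda(z_k)$ has conditional probability at most $G'/L$ given these variables.

Sum over the codes and over the sets of cheap blocks, using (\ref{e:lucky}). The probability that some such $d$ has digit sum less than $(m+\frac12)N$ in its first $N$ blocks is at most
\[
C^N2^N(G'/L)^{\delta N}.
\]
For large $L$ this is summable in $N$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

{\bf Part (b).} Put $m=D+1<m(\beta)$. By (\ref{e:rigid}) every representation with digits at most $D$ is $m$-free, so Lemma~\ref{l:test} applies. \qed

\medskip
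{\bf Part (c).} The first assertion of Theorem~1(b) of Ref.~\cite{Dettmann25}, which needs no additional condition, gives a positive integer $m$ whose beta expansion has digit sum greater than $m$. Any word below a beta expansion satisfies the greedy inequalities, so is the beta expansion of its own value. Hence all beta expansions are $m$-free, and Lemma~\ref{l:test} applies again. \qed

\section{Proof of Theorem 2}
Toppling a single digit shows that (i) implies (ii), and (ii) clearly implies (iii).

\medskip
{\bf (iii) implies (iv).} Let $n>D$ be one of the integers in (iii). Write $n=P(\beta)$, where $P$ is a Laurent polynomial with coefficients in $\{0,\ldots,D\}$ and highest exponent $k$. As $P$ is not constant, $\beta$ is algebraic, and each conjugate $z$ satisfies
\begin{equation}\label{e:conj}
n=P(z)\leq P(|z|).
\end{equation}
For $r>1$ we have $r^k\leq P(r)\leq Dr^{k+1}/(r-1)$. Taking $r=\beta$ shows that $n$ is comparable to $\beta^k$, and so $k\to\infty$ with $n$. A conjugate with $1<|z|<\beta$ would give $\beta^k=O(|z|^k)$, and a real conjugate $z>\beta$ would give $z^k=O(\beta^k)$. Both are impossible.

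If $\beta_*<1$, the strictly convex function $t\mapsto P(e^t)$ equals $n$ at $\ln\beta_*$ and at $\ln\beta$. So $P(r)<n$ for $\beta_*<r<\beta$, and (\ref{e:conj}) excludes the whole annulus.

\medskip
{\bf (iv) implies (i).} We use Ferguson's theorem~\cite{Ferguson97}: if an irreducible integer polynomial has exactly $h$ roots on a circle centred at zero, at least one of them real, then it is a polynomial in $x^h$.

Apply this to the circle $|z|=\beta$, so that the minimal polynomial is $g(x^h)$. The roots of $g$ are the $h$th powers of the conjugates of $\beta$, and its positive roots are the $h$th powers of the positive conjugates. Hence $\beta^h$ satisfies (iv) and is the only root of $g$ of its modulus. Since $m(\beta)\leq m(\beta^h)$, we may assume $h=1$. If $\beta_*<1$, it too is the only conjugate of its modulus, as otherwise Ferguson's theorem would give further conjugates of modulus $\beta$. Recall also that (iv) excludes conjugates on the unit circle.

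In the real vector space $\mathbb{Q}(\beta)\otimes_{\mathbb{Q}}\mathbb{R}$, let $\mathcal C$ be the convex hull of $0$ and the points $\beta^j$, $j\neq0$. Suppose first that $1\in\mathcal C$. By Carath\'eodory's theorem, $1$ is a convex combination of affinely independent points from this list. The weights are the unique solution of a rational linear system, so are rational. Clearing denominators gives (\ref{e:rule}).

Suppose instead that $1\notin\mathcal C$. There is then a non-zero linear functional $\lambda$ with $\lambda\leq\lambda(1)$ on $\mathcal C$. The sequence $f(j)=\lambda(\beta^j)$ satisfies
\[
f(j)\leq f(0),\qquad f(0)\geq0,\qquad f(j)=\sum_za_zz^j\qquad(j\in\mathbb{Z}),
\]
where $z$ runs over the conjugates and the complex numbers $a_z$ are not all zero. The power series
\[
\sum_{j\geq0}\big(f(0)-f(j)\big)t^j=\frac{f(0)}{1-t}-\sum_z\frac{a_z}{1-zt}
\]
has non-negative coefficients. If $a_z\neq0$ for some $|z|>1$, let $r$ be the largest such modulus. By Pringsheim's theorem $t=1/r$ is a singularity, so $r$ is itself a conjugate with $a_r\neq0$. By (iv), $r=\beta$, and this is the only conjugate with $1<|z|\leq\beta$. Thus $f(j)=a_\beta\beta^j+o(1)$ as $j\to\infty$, which forces $a_\beta<0$.

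The same argument for $j\to-\infty$ shows that the only possible non-zero $a_z$ with $|z|<1$ is $a_{\beta_*}$, and that it is negative. Hence $f(0)=\sum_za_z<0$, a contradiction.

\medskip
{\bf The Pisot statement.} The given representation $s$ of $u$, with digit $k$ at position $k^3$, has $\langle s\rangle=0$. Let $d$ be any bounded representation of $u$, and consider the algebraic integers
\[
z_j=\sum_{i\leq j}(s_i-d_i)\beta^{j-i}=\sum_{i>j}(d_i-s_i)\beta^{j-i}.
\]
Let $\theta<1$ be the largest of $1/\beta$ and the moduli of the other conjugates of $\beta$. If $z_j\neq0$, its image under some embedding of $\mathbb{Q}(\beta)$ has modulus at least one. Using the second expression for the identity embedding and the first for the others, we get
\begin{equation}\label{e:pisot}
1\leq\sum_i(d_i+s_i)\theta^{|i-j|}.
\end{equation}

If $z_j$ vanishes somewhere in each of $[(k-1)^3,k^3)$ and $[k^3,(k+1)^3)$, a finite part of $d$ has value $k\beta^{-k^3}$. Since (iii) fails, this happens for only finitely many $k$. So the $j$ with $z_j\neq0$ have lower density at least $1/2$. Averaging (\ref{e:pisot}) gives $\frac12\leq\frac{1+\theta}{1-\theta}\langle d\rangle$, whatever the bound on the digits of $d$. \qed

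\section{Proof of Theorem 3}
We use three results from the literature. Here $H$ denotes Shannon entropy.

\emph{Dimension.} Let $X_0,X_1,\ldots$ be independent copies of a real random variable with finitely many values, and let $0<\lambda<1$. The law of $\sum_kX_k\lambda^k$ is exact dimensional, with dimension
\begin{equation}\label{e:dim}
\min\Big(1,\frac{h}{\ln(1/\lambda)}\Big),\qquad h=\lim_{n\to\infty}\frac1nH\Big(\sum_{k<n}X_k\lambda^k\Big).
\end{equation}
This is contained in Theorem~1.1 of Ref.~\cite{KK26}; see also Ref.~\cite{OpenAI26}. The cases we need were known earlier: algebraic parameters~\cite{Hochman14}, and integer $X_k$ with transcendental $\lambda$~\cite{Varju19,RV24}.

\emph{Absolute continuity.} For each fixed finite set of values there is a set of $\lambda$ of Hausdorff dimension zero, outside which the above law is absolutely continuous whenever $H(X_0)>\ln(1/\lambda)$ (Theorem~1.2 of Ref.~\cite{Shmerkin14}). It is then equivalent to Lebesgue measure on its support~\cite{PSS00}.

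\emph{Concentration.} Let $Tx=\beta x\bmod1$, and let $\nu$ be its absolutely continuous invariant probability measure, whose density is bounded above and away from zero~\cite{Renyi57}. There is $C>0$ such that, if $f(x)=\Phi(x,Tx,\ldots,T^nx)$ with $n\geq1$ and $\Phi$ $1$-Lipschitz in each variable, then~\cite{CMS02} (see also Ref.~\cite{AR16})
\begin{equation}\label{e:conc}
\nu\Big(\Big|f-\int f\,d\nu\Big|\geq t\Big)\leq2e^{-t^2/(Cn)}\qquad(t\geq0).
\end{equation}

The plan for part (a) is to suppose that digits at most $D$ are optimal on a set that is not null, and to insert into optimal representations a rare pattern that they cannot imitate. The location of the pattern carries extra entropy, which pays for extra zeros. The insertion is in the spirit of Kesten's pattern theorem~\cite{Kesten63}. It yields a set of dimension one with a lower mean digit, and the first lemma transfers this gain to almost every number.

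For algebraic $\beta$, let $Q=(Q_0,\ldots,Q_r)$ be the coefficients of the primitive minimal polynomial of $1/\beta$, so that $\sum_iQ_i\beta^{-i}=0$. Choose its sign so that $\sigma=\sum_iQ_i\geq1$. We extend $\pi$ to signed sequences and write $(Q*\xi)_j=\sum_iQ_i\xi_{j-i}$.

\begin{lemma}\label{l:ae}
Let $\beta$ be algebraic, $m\geq1$ and $a>0$. Suppose that the numbers having a representation with digits at most $m$ and mean digit less than $a$ form a set of Hausdorff dimension one. Then $\bar d(\beta,u)\leq a$ for almost every $u>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation with sparse signed errors.} Fix $\varepsilon>0$ and let $\kappa>0$ be small. By countable stability of dimension, there are $n_0$ and a set $E$ of dimension greater than $1-\kappa$ whose points have representations with digits at most $m$ and $\sum_{j\leq n}d_j\leq an$ for all $n\geq n_0$. Passing to a bounded subset and dividing by a power of $\beta$, we may assume $E\subset[0,\frac12]$.

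Let $E_n$ be the $\beta^{-n}$-neighbourhood of $E$ in $[0,1)$. Then $\nu(E_n)\geq\beta^{-\kappa n}$ for large $n$. The function
\[
f(x)=\inf_{y\in E_n}\sum_{j=0}^n|T^jx-T^jy|
\]
vanishes on $E_n$, so (\ref{e:conc}) gives $\int f\,d\nu=O(\sqrt\kappa\,n)$ for large $n$. The $j$th greedy digit of $x$ is $\beta T^{j-1}x-T^jx$. Hence, if $\kappa$ is small enough, Markov's inequality shows that all $x$ outside a set of Lebesgue measure $\varepsilon$ are \emph{good}: their first $n$ greedy digits differ in at most $\varepsilon n$ places from those of a point of $E_n$. For good $x$,
\begin{equation}\label{e:good}
x=\pi(w)+\pi(v)+O(\beta^{-n}),
\end{equation}
where $w$ is a word of length $n$ with $|w|\leq an$, and $v$ is an integer sequence on $[1,n]$ with $|v_j|\leq\beta$ and at most $\varepsilon n$ non-zero entries. The implied constant depends only on $\beta$ and $m$. Fix a large $n$.

\emph{Step 2: iteration.} Partition $[0,1)$ into $\lfloor\beta^n\rfloor$ intervals of length $\beta^{-n}$ and, expanding the remaining length greedily, fewer than $\beta$ intervals of length $\beta^{-k}$ for each $k>n$. If an interval $I$ of length $\beta^{-n}$ contains a good point, take $w_I,v_I$ from (\ref{e:good}). For any other interval $I$, of length $\beta^{-k}$, take $w_I=0$ and let $v_I$ be the first $k$ greedy digits of its left endpoint. In both cases, for $u$ in an interval $I$ of length $\beta^{-k}$, write
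\[
\beta^k\big(u-\pi(w_I+v_I)\big)=t+Su,\qquad t\in\mathbb{Z},\quad Su\in[0,1).
\]
Here $t$ is bounded in terms of $\beta$ and $m$.

If $u$ is uniform in $I$, then $Su$ is uniform in $[0,1)$. So for uniform $u$ the intervals containing $u,Su,S^2u,\ldots$ are independent and identically distributed. Add $t$ to the $k$th entry of $v_I$, and concatenate the successive blocks. This gives $u=\pi(w+v)$, where $w\geq0$, $\langle w\rangle\leq a$, and $|v_j|\leq K$ for an integer $K$ depending only on $\beta$ and $m$. Each block has length at least $n$, and the expected number of non-zero entries of $v$ in it is at most
\[
(\varepsilon n+1)+\varepsilon n+\sum_{k>n}k\beta^{1-k}\leq3\varepsilon n .
\]
By the strong law of large numbers, the support of $v$ has upper density at most $3\varepsilon$ for almost every $u$.

\emph{Step 3: removing negative digits.} Let $M>r$ and $B=K\sum_i|Q_i|$. Mark an interval $(iM,(i+1)M]$, $i\geq-1$, if it or the next one meets the support of $v$. Put $\xi_j=K$ on marked intervals and $\xi_j=0$ elsewhere. Then $\pi(Q*\xi)=0$. Put $b_j=B$ if $j>-M$ and $j$ is congruent to one of $1,\ldots,r$ modulo $M$, and $b_j=0$ otherwise.

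If $v_j\neq0$, then $\xi=K$ on $[j-r,j]$, so $(Q*\xi)_j=K\sigma\geq K$. If $b_j=0$, then $\xi$ is constant on $[j-r,j]$, so $(Q*\xi)_j\geq0$. In all cases $(Q*\xi)_j\geq-B$. Hence $w+v+Q*\xi+b$ has non-negative digits. It represents $u+\pi(b)$, with mean digit at most
\[
a+3K\varepsilon+6BM\varepsilon+Br/M .
\]
Given $\eta>0$, choose $M$ and then $\varepsilon$ so that this is less than $a+\eta$.

Since $b$ does not depend on $u$, we have $\bar d(\beta,\cdot)\leq a+\eta$ almost everywhere on $\pi(b)+[0,1)$. Finally $\bar d(\beta,x+\beta^{-k}u)\leq\bar d(\beta,u)$ whenever $x$ is the value of a word. These values are dense in $(0,\infty)$, so countably many such images of the interval cover $(0,\infty)$.
\end{proof}

Until the end of part (a), assume its hypotheses and put $m=D+1<m(\beta)$. If words $w,w'$ have digits at most $m$ and the same value, their \emph{carry} at $j$ is $\sum_{i\leq j}(w_i-w'_i)\beta^{j-i}$. The set $\mathcal Z$ of all such carries is finite (compare Ref.~\cite{FP18}). Indeed, Gauss's lemma gives $w-w'=Q*\xi$ with $\xi$ integral and finitely supported. The function $1/\sum_iQ_ix^i$ has an absolutely summable Laurent series on the unit circle, so $\xi$ is bounded in terms of $\beta$ and $m$. The carry at $j$ depends only on $\xi_{j-r+1},\ldots,\xi_j$.

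For words $p,w$ of length $n$, say that $w$ \emph{follows $p$ from $z$} if the numbers
\[
z_0=z,\qquad z_j=\beta z_{j-1}+p_j-w_j\quad(1\leq j\leq n)
\]
all lie in $\mathcal Z$. Call a word of length $n$ \emph{minimal} if its digits are at most $D$ and no word of length $n$, with any digits, has the same value and a smaller digit sum. Every block of consecutive digits of a minimal word is minimal.

\begin{lemma}\label{l:pattern}
There is a word $p$ with digits at most $m$ that no minimal word follows from any $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
All words in this proof have digits at most $m$. Choose $g\geq1$ such that $\beta^gz\notin\mathcal Z$ for every non-zero $z\in\mathcal Z$. Let $L=(m+1)g$ and $t=0^Lm\,0^L$. We claim that a word $w$ with digits at most $D$ that follows $t$ has $|w|\geq m+1$. Otherwise $w$ has $g$ consecutive zeros on each side of the central position, and $z_j=0$ along both runs. The part of $w$ between them has value $m\beta^{-L-1}$, contrary to (\ref{e:rigid}).

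Next we use a maximality argument familiar from the weak separation condition~\cite{FL09}. For a word $s$ of length $n$ let
\[
\mathcal S(s)=\mathcal Z\cap\{\beta^n(\pi(s)-\pi(s')):s'\text{ a word of length }n\}.
\]
For any prefix $y$ we have $\mathcal S(ys)\supseteq\mathcal S(s)$. Fix $s$, of length $n$, with $\#\mathcal S(s)$ as large as possible. Then $\mathcal S(ys)=\mathcal S(s)$ for all $y$.

Given $z\in\mathcal Z$ and a word $p$, we extend $p$ so that no minimal word follows it from $z$. We may assume that some minimal $p'$ follows $p$ from $z$, ending at $z'\in\mathcal Z$. By the definition of $\mathcal Z$ there are words $v,v'$ of equal length with $z'+\pi(v)=\pi(v')$. Therefore
\[
z+\pi(pv)=\pi(p'v').
\]
Choose $N>|p'v'|+mn$ and put $y=p'v't^N$. Suppose that a minimal word $w$, of length $\ell$, follows $pvt^Ns$ from $z$. Then
\[
z_\ell=\beta^\ell\big(\pi(ys)-\pi(w)\big)\in\mathcal S(ys)=\mathcal S(s),
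\]
so $\pi(w)=\pi(ys')$ for some $s'$ of length $n$. But
\[
|ys'|\leq|p'v'|+mN+mn<(m+1)N\leq|w|,
\]
contradicting minimality. So $pvt^Ns$ is the required extension. Its property persists under further extension, and we can treat the finitely many $z\in\mathcal Z$ in turn.
\end{proof}

{\bf Part (a).} Suppose that the set $A$ of $u$ with $\bar d^{(D)}(\beta,u)=\bar d(\beta,u)$ is not null. By compactness of $[0,D]$ there is $a$ such that
\[
A_\varepsilon=\{u\in A:|\bar d(\beta,u)-a|<\varepsilon\}
\]
is not null for any $\varepsilon>0$. We first show that for every $N$ there is a random minimal word $W$ of length $N$ with
\begin{equation}\label{e:W}
\mathbb E|W|\leq aN,\qquad H(\pi(W))\geq N\ln\beta .
\end{equation}

For $u\in A_\varepsilon$, take a representation with digits at most $D$ and mean digit less than $a+\varepsilon$. Cut its positive positions into blocks of length $N$. For infinitely many $k$, fewer than $2\varepsilon Nk$ of the first $k$ blocks are non-minimal. Otherwise, improving each non-minimal block would give a mean digit below $a-\varepsilon$. For large such $k$, the empirical distribution of the first $k$ blocks lies in the compact set of laws on $\{0,\ldots,D\}^N$ defined by
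\[
\mathbb E|W|\leq(a+\varepsilon)N,\qquad\mathbb P(W\text{ is not minimal})\leq2\varepsilon N .
\]
Let $H_\varepsilon$ be the maximum of $H(\pi(W))$ on this set. At most $k^{O(1)}e^{kH_\varepsilon}$ sequences of $k$ block values have empirical entropy at most $H_\varepsilon$. Once the digits at $j\leq0$ are fixed, in one of countably many ways, each sequence determines $u$ to within $O(\beta^{-kN})$. If $H_\varepsilon<N\ln\beta$, the Borel--Cantelli lemma would make $A_\varepsilon$ null. So $H_\varepsilon\geq N\ln\beta$, and a limit of maximisers as $\varepsilon\to0$ satisfies (\ref{e:W}). In particular $a>0$.

Let $p$ be the word of Lemma~\ref{l:pattern} and $\ell$ its length. Choose $i$ uniformly in $\{1,\ldots,N\}$, independently of $W$. Form $W'$ by inserting $p$ after the $i$th digit of $W$ and appending $\lfloor\ln N/(2\ln\beta)\rfloor$ zeros. Denote its length by $N'$.

Suppose that outcomes $(w,i)$ and $(\tilde w,\tilde\imath)$ give the same value of $W'$. If $|i-\tilde\imath|\geq\ell$, the positions occupied by $p$ in the first word are occupied by a block of $\tilde w$ in the second. This block is minimal and follows $p$ from the carry at $i$, which is impossible. So there are fewer than $2\ell$ possibilities for $\tilde\imath$. Given $\tilde\imath$, the carry there determines the value of the part of $\tilde w$ before the insertion, and the total value then determines that of the part after it. Thus $\pi(W')$ leaves at most $2\ell\,\#\mathcal Z$ possibilities for $(\pi(W),i)$, and
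\[
H(\pi(W'))\geq N\ln\beta+\ln N-\ln(2\ell\,\#\mathcal Z).
\]

Concatenate independent copies of $W'$. The value of $k$ copies leaves at most $(\#\mathcal Z)^k$ possibilities for their separate values, since these are determined by the carries at the joins relative to any one outcome. So in (\ref{e:dim}), with $\lambda=\beta^{-N'}$,
\[
h\geq N\ln\beta+\ln N-O(1)\geq N'\ln\beta
\]
for large $N$. The value of the infinite concatenation therefore has a law of dimension one. Its mean digit is almost surely at most $(aN+|p|)/N'$, which is less than $a$ for large $N$ because $N'-N\to\infty$. Lemma~\ref{l:ae} now gives $a'<a$ with $\bar d(\beta,u)\leq a'$ almost everywhere. Then $A_\varepsilon$ is null for $\varepsilon<a-a'$, a contradiction. \qed

\medskip
{\bf Parts (b) and (c).} We may assume that $\beta$ is not an integer, so that $\beta<D+1$. Put $a_D=F_D^{-1}(\beta)$; then $0<a_{D+1}<a_D<D/2$. There are at most $n^{O(1)}F_D(a)^n$ words of length $n$ with digits at most $D$ and digit sum at most $an$. Covering by intervals of length $O(\beta^{-n})$ gives
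\begin{equation}\label{e:lower}
\dim_H\{u:\bar d^{(D)}(\beta,u)<a\}\leq\frac{\ln F_D(a)}{\ln\beta}<1\qquad(0<a<a_D).
\end{equation}

For (b), take $a_{D+1}<a<a_D$ and independent digits $d_1,d_2,\ldots$ with the distribution defining $F_{D+1}(a)$. Distinct words have distinct values, since $\beta$ is transcendental. By (\ref{e:dim}) the law of $u=\pi(d)$ has dimension one, so it gives no mass to the sets in (\ref{e:lower}). Almost surely, therefore, $\bar d^{(D+1)}(\beta,u)\leq a<a_D\leq\bar d^{(D)}(\beta,u)$.

For (c), exclude the exceptional bases for absolute continuity for each of the countably many digit sets $\{0,\ldots,D\}$. Take $a_D<a<D/2$ and independent digits with the distribution defining $F_D(a)$. The law of $\pi(d)$ is equivalent to Lebesgue measure on $[0,D/(\beta-1)]$. Hence $\bar d^{(D)}(\beta,u)\leq a$ almost everywhere on this interval, and on $(0,\infty)$ after multiplying by powers of $\beta$. Let $a$ decrease to $a_D$. The reverse inequality follows from (\ref{e:lower}). \qed

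\begin{thebibliography}{99}
\bibitem{AR16} R. Aimino and J. Rousseau, Concentration inequalities for sequential dynamical systems of the unit interval, arXiv:1406.3213.
\bibitem{Akiyama06} S. Akiyama, Positive finiteness of number systems, in \emph{Number Theory: Tradition and Modernization}, Springer (2006), 1--10.
\bibitem{ATZ15} S. Akiyama, J. M. Thuswaldner and T. Za\"{\i}mi, Characterization of the numbers which satisfy the height reducing property, Indag. Math. 26 (2015), 24--27.
\bibitem{CMS02} P. Collet, S. Mart\'{\i}nez and B. Schmitt, Exponential inequalities for dynamical measures of expanding maps of the interval, Probab. Theory Related Fields 123 (2002), 301--322.
\bibitem{Dettmann25} C. P. Dettmann, Beta representations with minimal mean digit, arXiv:2509.08532.
\bibitem{Dhar90} D. Dhar, Self-organized critical state of sandpile automaton models, Phys. Rev. Lett. 64 (1990), 1613--1616.
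\bibitem{FL09} D.-J. Feng and K.-S. Lau, Multifractal formalism for self-similar measures with weak separation condition, J. Math. Pures Appl. 92 (2009), 407--428.
\bibitem{Ferguson97} R. Ferguson, Irreducible polynomials with many roots of equal modulus, Acta Arith. 78 (1997), 221--225.
\bibitem{FP18} C. Frougny and E. Pelantov\'a, Two applications of the spectrum of numbers, Acta Math. Hungar. 156 (2018), 391--407.
\bibitem{FPS11} C. Frougny, E. Pelantov\'a and M. Svobodov\'a, Parallel addition in non-standard numeration systems, Theoret. Comput. Sci. 412 (2011), 5714--5727.
\bibitem{FS92} C. Frougny and B. Solomyak, Finite beta-expansions, Ergodic Theory Dynam. Systems 12 (1992), 713--723.
\bibitem{FS08} C. Frougny and W. Steiner, Minimal weight expansions in Pisot bases, J. Math. Cryptol. 2 (2008), 365--392.
\bibitem{Handelman92} D. Handelman, Spectral radii of primitive integral companion matrices and log concave polynomials, Contemp. Math. 135 (1992), 231--237.
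\bibitem{Hochman14} M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, Ann. of Math. 180 (2014), 773--822.
\bibitem{Kesten63} H. Kesten, On the number of self-avoiding walks, J. Math. Phys. 4 (1963), 960--969.
\bibitem{KK26} S. Kittle and C. Kogler, The exact overlaps conjecture for self-similar measures on the real line, arXiv:2610.10511.
\bibitem{OpenAI26} OpenAI, The entropy-rate dimension formula for self-similar measures on the line, preprint (2026), github.com/openai/math.
\bibitem{PSS00} Y. Peres, W. Schlag and B. Solomyak, Sixty years of Bernoulli convolutions, in \emph{Fractal Geometry and Stochastics II}, Birkh\"auser (2000), 39--65.
\bibitem{RV24} A. Rapaport and P. P. Varj\'u, Self-similar measures associated to a homogeneous system of three maps, arXiv:2010.01022, Appendix A.
\bibitem{Renyi57} A. R\'enyi, Representations for real numbers and their ergodic properties, Acta Math. Acad. Sci. Hungar. 8 (1957), 477--493.
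\bibitem{Shmerkin14} P. Shmerkin, On the exceptional set for absolute continuity of Bernoulli convolutions, Geom. Funct. Anal. 24 (2014), 946--958.
\bibitem{Varju19} P. P. Varj\'u, On the dimension of Bernoulli convolutions for all transcendental parameters, Ann. of Math. 189 (2019), 1001--1011.
\end{thebibliography}

\end{document}
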